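# Bipolar states of self-driven graph Volterra models and applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive graph Volterra models (AGVMs) explain each node of a network through a polynomial of other nodes. The known recovery guarantee for bipolar data assumes uniform samples, which no such model can predict. This paper determines how far the data must depart from that assumption. Suppose that each node is predicted by the sign of a polynomial of degree at most $P$ in at most $r$ other nodes, with mean correlation $\alpha$. We prove that the least possible Kullback–Leibler divergence per node from the uniform law is $(1+o(1))(\alpha/r)\ln(\alpha\sqrt r/P)$ as $\alpha\sqrt r/P\to\infty$. For perfect prediction, the same rate holds when only the average number of neighbors is bounded. This gives the leading constant in the exponent for the number of strict local maxima of sparse polynomials of any fixed degree. Without sparsity, and for every odd $P$ below the number of nodes, we find the exact maximum number of bipolar solutions of a prescribed parity.

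**Keywords:** Higher-order interactions, Volterra series, Bipolar data, Concentration inequalities, Local maxima

## 1 Introduction

Many networked systems produce binary observations in which the state of one node can be inferred from those of its neighbors. Graph Volterra models describe such dependencies by low-degree polynomials [1, 2]. Building on sparse Volterra regression [3], Yang, Coutino, Leus and Giannakis [1] gave two guarantees aimed at the self-driven case, where no exogenous input is present. Their Theorem 2 assumes a large Kruskal rank, and their Theorem 4 proves a restricted isometry property (RIP) for independent uniform signs. As noted in Sect. 3, neither hypothesis holds for data that obey the model. This raises a quantitative question: how close to uniform can bipolar data be if an AGVM explains them?

For arbitrary prediction rules, coding theory provides the answer. If each bit is determined by $r$ others, at least $1/(r+1)$ bit of entropy per node is lost, and parity checks attain this bound [4, 5]. Tail bounds for read-$k$ families [6] cover imperfect prediction when each bit is also read by few rules. These results do not use the order of the rules.

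Low order has mostly been studied in dense or pair-wise settings. Erdős [7] bounded the number of bipolar solutions of a linear equation, and an optimal polynomial counterpart appears in [8]. Spink [9] showed that a quadratic function of $N$ signs has at most $\binom N{\lfloor N/2\rfloor}$ strict local maxima. The closest work known to us is that of Hastings [10]. His upper and lower bounds on the number of local maxima of sparse weighted MAX-2-SAT instances agree up to a constant factor in the degree. His setting corresponds to symmetric first-order rules and perfect prediction.

The present work finds the leading constant. It also allows directed interactions, higher orders, and imperfect prediction. The main tool is a concentration inequality for networks without self-dependence. Our upper and lower bounds differ by a lower-order iterated logarithm, which we have not removed.

*Paper outline.* Section 2 collects two known tools, and Sect. 3 describes the model and an extremal example. Section 4 states the bounds, which Sect. 5 applies to sparse AGVMs and local maxima. Section 6 concludes. Proofs are in the Appendix.

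*Notation.* The node set is $\mathcal V=\{1,\dots,N\}$. For $\boldsymbol x\in\{-1,1\}^N$, the vector $\boldsymbol x^{\oplus i}$ has its $i$th sign flipped, and $\boldsymbol x_{\mathcal W}$ is the restriction to $\mathcal W$. We write $\chi_{\mathcal A}(\boldsymbol x)=\prod_{i\in\mathcal A}x_i$, and $\chi$ for the product of all coordinates, called the parity. We set $\operatorname{sgn}0=1$. The uniform law is $U$. The sum of the $m$ largest among $\binom n0,\dots,\binom nn$ is $\sigma(n,m)$.

## 2 Preliminaries

The divergence of a law $\mu$ on $\{-1,1\}^N$ from $U$ is $D(\mu)=N\ln2-H(\mu)$, with entropy in nats. The Gibbs variational inequality states that every real function $g$ satisfies

$$D(\mu)\ge \mathbb E_\mu g-\ln\mathbb E_Ue^{g}.\tag{1}$$

For $f:\{-1,1\}^n\to\{-1,1\}$, the sensitivity $s_f(\boldsymbol x)$ is the number of indices $i$ with $f(\boldsymbol x^{\oplus i})\ne f(\boldsymbol x)$.

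**Lemma 1** *Let $f=\operatorname{sgn}q$, where $q$ is a real polynomial of degree at most $P\ge1$ in $n$ signs.*

*(a) $\mathbb E_Us_f\le6P\sqrt n$.*

*(b) Let $\boldsymbol x\sim U$, and obtain $\boldsymbol x'$ by flipping each sign independently with probability $1/m$, where $m$ is a positive integer. Then $\Pr(f(\boldsymbol x)\neq f(\boldsymbol x'))\le6P/\sqrt m$.*

*Proof* See Appendix. □

Lemma 1 is not a contribution of this paper. Part (a) is the asymptotic form of a conjecture of Gotsman and Linial [11], which Kane [12] proved up to polylogarithmic factors for fixed $P$. To our recollection, the full bound and the weighted filtration argument behind it are due to [13]. Since we cite that work from memory, a complete proof is included. Part (b) follows by a reduction of Peres [14].

## 3 Bipolar states of a self-driven AGVM

A self-driven AGVM of order at most $P$ is a system

$$x_i=q_i(\boldsymbol x),\qquad i\in\mathcal V,\tag{2}$$

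where $q_i$ is a real polynomial of degree at most $P$ in the variables indexed by a set $\mathcal N_i$. Constant terms are allowed, and no symmetry is imposed. We use two assumptions.

**A. 1** No node enters its own rule, i.e., $i\notin\mathcal N_i$.

**A. 2** Every node has at most $r$ neighbors, i.e., $|\mathcal N_i|\le r$.

Assumption A.1 is implied by A.3 and A.4 of [1]. It cannot be dropped, since the system $x_i=x_ix_1$, $i\in\mathcal V$, has $2^{N-1}$ bipolar solutions.

**Definition 1** Let $f_i=\operatorname{sgn}q_i$ and $\Phi(\boldsymbol x)=\sum_ix_if_i(\boldsymbol x)$. A bipolar vector is an *exact state* if it solves (2), and an *equilibrium* if $x_i=f_i(\boldsymbol x)$ for all $i$. The *fit* of the model to a law $\mu$ is $\mathbb E_\mu\Phi/N$.

Every exact state is an equilibrium. A fit of $\alpha$ means that, on average, a fraction $(1+\alpha)/2$ of the nodes is predicted correctly.

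*Remark 1* Under A.1, the sign $x_i$ is independent of $f_i(\boldsymbol x)$ when $\boldsymbol x\sim U$. The law assumed in [1, Theorem 4] therefore has fit zero. In [1, Theorem 2], each row has at most $K=K_1+K_2\ge1$ nonzero kernels, so it gives a linear dependence among at most $K+1$ regressors. The Kruskal rank is then at most $K$, whereas that theorem requires $2K$.

The following example uses the alternating symmetric polynomials of [11].

**Lemma 2** *Let $1\le2k-1\le n-1$. There is a model of order at most $2k-1$ on $n$ nodes that satisfies A.1 and has at least $\sigma(n-1,2k)$ exact states of one parity. If $n=r+1$, $P\le\sqrt r$ and $k=\lceil P/2\rceil$, these states form a fraction at least $P/(8\sqrt r)$ of the cube.*

*Proof* See Appendix. □

For $k=1$ and even $n$, the model is simply $x_i=-\sum_{j\ne i}x_j$.

## 4 Limits on bipolar data

Our first result bounds the moment generating function of $\Phi$ under uniform data. It places no limit on the number of rules in which a node appears.

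**Theorem 1** *Consider a model of order at most $P$ satisfying A.1 and A.2. For every $\beta>0$,*

$$\ln\mathbb E_Ue^{\beta\Phi}\le N\beta^2\left(1+6P\sqrt r\,e^{\beta r}\right).\tag{3}$$

*Proof* See Appendix. □

The proof combines a single-flip estimate in the spirit of Chatterjee [15] with a conditioning argument related to the blockwise density of [16]. The exponent $\beta r$ in (3) carries no extra constant, which makes the next result asymptotically sharp.

**Definition 2** The *redundancy* $\rho(\alpha,r,P)$ is the infimum of $D(\mu)/N$ over all $N$, all models of order at most $P$ satisfying A.1 and A.2, and all laws $\mu$ with fit at least $\alpha$.

**Theorem 2** *Let $r$ and $P$ be integers with $1\le P\le\sqrt r$, let $0<\alpha\le1$, and put $\Lambda=\alpha\sqrt r/P$. Then*

$$\frac{\alpha}{28r}\ln(1+\Lambda)\le\rho(\alpha,r,P)\le\frac{\alpha}{r+1}\ln(1+8\Lambda).\tag{4}$$

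*If $\Lambda\ge e$, then also*

$$\rho(\alpha,r,P)\ge\frac\alpha r\left(\ln\Lambda-2\ln\ln\Lambda-7\right).\tag{5}$$

*In particular, $\rho(\alpha,r,P)=(1+o(1))(\alpha/r)\ln\Lambda$ as $\Lambda\to\infty$.*

*Proof* See Appendix. □

Any extension of [1, Theorem 4] to data of fit $\alpha$ must thus admit laws at divergence at least $N\rho$ from uniform. This is a limit on the sampling hypothesis. It does not assert that the RIP fails for approximately fitted data.

For perfect prediction, A.2 can be relaxed to allow hubs.

**Theorem 3** *Consider a model of order at most $P$ satisfying A.1 and $\sum_i|\mathcal N_i|\le rN$. If $L:=\ln(\sqrt r/P)\ge1$, its set $\mathcal S$ of equilibria satisfies*

$$|\mathcal S|\le2^N\exp\left(-\frac Nr\,(L-\ln L-6)\right).\tag{6}$$

*If, in addition, $r$ is an integer and $r+1$ divides $N$, some model of order at most $P$ satisfying A.1 and A.2 has at least*

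$$2^N\exp\left(-\frac N{r+1}\,(L+\ln8)\right)\tag{7}$$

*exact states.*

*Proof* See Appendix. □

For dense models, Lemma 1 and a second-moment argument already bound the fraction of equilibria by $\mathcal O(P/\sqrt N)$. For exact states, a separate argument that does not use Lemma 1 gives an exact extremal result.

**Theorem 4** *Let $1\le P\le N-1$. A model of order at most $P$ satisfying A.1 has at most $\sigma(N-1,P+1)$ exact states of each parity. For every odd $P$, this bound is attained.*

*Proof* See Appendix. □

The proof uses the family of characters from Rao's bound for orthogonal arrays [17], which is also the extremal family in Kleitman's diameter theorem [18]. For odd $P$, the largest total number of exact states therefore lies between $\sigma(N-1,P+1)$ and twice that value. At $P=1$, the lower value is Erdős's $\binom N{\lfloor N/2\rfloor}$.

## 5 Applications

### 5.1 Sparse second-order models

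Suppose that A.1 holds and that each row has at most $K_1$ first-order and $K_2$ second-order kernels, as in [1]. Under the hierarchy assumption A.5 of that paper, second-order terms involve only first-order neighbors, so $r=K_1$. For fixed $\alpha$ and $K_1\to\infty$, Theorem 2 gives a least divergence per node of

$$\left(\tfrac12+o(1)\right)\frac{\alpha\ln K_1}{K_1},$$

whatever the value of $K_2$. The matching example has $k=1$ and is of first order. Second-order kernels therefore give no gain in the leading term.

Without the hierarchy, the lower bounds hold with $r=K_1+2K_2$. They also cover the logistic model of [1, Sect. 5.2] under A.1. Its most likely label is the sign of the latent polynomial, and recoding $\{0,1\}$ as $\{-1,1\}$ preserves both order and neighbors.

### 5.2 Local maxima of sparse polynomials

Let $F$ be a multilinear polynomial of degree at most $P+1$ in which a variable shares monomials with at most $r$ others on average. Every strict local maximum under single flips is an equilibrium of the model $q_i=\partial F/\partial x_i$, so (6) applies. The example behind (7) is also of this form, as the proof of Lemma 2 shows.

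Hence, for fixed $P\ge1$, $r\to\infty$, and $N$ divisible by $r+1$, the largest possible number of strict local maxima is

$$2^N\,r^{-(1/2+o(1))N/r}.$$

The case $P=1$ determines the constant for quadratic objectives of the kind studied in [10]. The constant is the same for every fixed higher degree.

## 6 Conclusions

This paper quantified the conflict between uniform bipolar sampling and self-driven Volterra modeling. Without self-dependence, a fit of $\alpha$ from $r$ neighbors at order $P$ costs $(1+o(1))(\alpha/r)\ln(\alpha\sqrt r/P)$ nats per node as $\alpha\sqrt r/P\to\infty$. Two gaps remain. We do not know whether the iterated logarithms in (5) and (6) can be removed. We also do not know whether, for $P\geq 2$, the bound of Theorem 4 holds for both parities together.

## Appendix

**Proof of Lemma 1** (a) Since $s_f\le n$, we may assume $P\le\sqrt n$. Adding a small positive constant to $q$ preserves $f$ and makes $q$ nonzero on the cube.

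Equip the real functions on the cube with the standard inner product. Let $\mathcal L_k=\{\sqrt{|q|}\,u:\deg u\le k\}$, with $\mathcal L_{-1}=\{0\}$. Let $\boldsymbol\Pi_k$ be the orthogonal projector onto $\mathcal L_k\cap\mathcal L_{k-1}^\perp$, which has rank $\binom nk$. Define

$$\boldsymbol B=\sum_{k=0}^n(k-n/2)\boldsymbol\Pi_k,\qquad\text{so that}\quad\|\boldsymbol B\|_F^2=n2^n/4.$$

The symmetric orthogonal matrix $\boldsymbol X_i=\operatorname{diag}(x_i)$ maps $\mathcal L_k$ into $\mathcal L_{k+1}$. Hence $\boldsymbol\Pi_k\boldsymbol X_i\boldsymbol\Pi_l=\boldsymbol 0$ for $|k-l|>1$. With $\mathrm j^2=-1$ and the unitary matrix $\boldsymbol W=\sum_k\mathrm j^k\boldsymbol\Pi_k$, it follows that

$$\boldsymbol B\boldsymbol X_i-\boldsymbol X_i\boldsymbol B=(\boldsymbol W\boldsymbol X_i\boldsymbol W^*-\boldsymbol W^*\boldsymbol X_i\boldsymbol W)/(2\mathrm j).$$

This commutator has spectral norm at most one and entries $B_{xy}(y_i-x_i)$. In particular, $B_{xy}^2\le1/4$ for $\boldsymbol x\ne\boldsymbol y$.

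Let $a_0,a_1,a_2$ be the sums of $B_{xy}^2$ over ordered pairs at Hamming distance $0$, $1$, and at least $2$. Summing the squared Frobenius norms of the commutators gives $a_1+2a_2\le n2^n/4=a_0+a_1+a_2$. Thus $a_2\le a_0$, and

$$\sum_{\operatorname{dist}(\boldsymbol x,\boldsymbol y)=1}\left(\tfrac14-B_{xy}^2\right)=a_0+a_2\le2a_0,\tag{8}$$

where every summand is nonnegative.

Put $\boldsymbol G=\operatorname{diag}(f\chi)$. The $(\boldsymbol x,\boldsymbol y)$ entry of $\boldsymbol{BG}+\boldsymbol{GB}$ equals $\pm2B_{xy}$ when $\boldsymbol x=\boldsymbol y$, and also when the two points are adjacent with $f(\boldsymbol x)\ne f(\boldsymbol y)$. There are $2^n\mathbb E_Us_f$ ordered pairs of the latter kind. Restricting (8) to them yields

$$\mathbb E_Us_f\le2\cdot2^{-n}\|\boldsymbol{BG}+\boldsymbol{GB}\|_F^2=2\,\mathbb E(k+l-n)^2,\tag{9}$$

where $(k,l)$ has probability $2^{-n}\|\boldsymbol\Pi_k\boldsymbol G\boldsymbol\Pi_l\|_F^2$. Both marginals are binomial with parameters $(n,1/2)$, because $\boldsymbol G$ is orthogonal. Moreover, $\sum_{\boldsymbol x}q\chi uv=0$ whenever $P+\deg u+\deg v<n$. Therefore $k+l\ge n-P$ almost surely.

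The variables $a=k-n/2$ and $a'=n/2-l$ have the same law, and $a+P\ge a'$. The function $\psi(t)=t|t|$ satisfies $(t-t')^2\le2(\psi(t)-\psi(t'))$ for $t\ge t'$. Hence

$$\mathbb E(a-a')^2+P^2=\mathbb E(a+P-a')^2\le2\,\mathbb E[\psi(a+P)-\psi(a)]\le4P\,\mathbb E|a|+2P^2.$$

As $\mathbb E|a|\le\sqrt n/2$, inequality (9) gives $\mathbb E_Us_f\le4P\sqrt n+2P^2\le6P\sqrt n$.

(b) Draw uniform signs $z_i$ and uniform labels $b(i)\in\{1,\dots,m\}$, all independent. Substituting $x_i=z_iy_{b(i)}$ turns $f$ into the sign of a polynomial of degree at most $P$ in $m$ variables. Flipping a random coordinate of a uniform $\boldsymbol y$ produces a pair with the law of $(\boldsymbol x,\boldsymbol x')$. By (a), the value changes with probability at most $6P\sqrt m/m$. □

**Proof of Lemma 2** Choose $m$ so that $\binom{n-1}m,\dots,\binom{n-1}{m+2k-1}$ are the $2k$ largest coefficients. Let $\pi$, of degree at most $2k-1$, interpolate $\pi(w)=(-1)^{w-m}$ for $w=m,\dots,m+2k-1$. Set

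$$q_i(\boldsymbol x)=\pi\Big(\sum_{j\ne i}\tfrac{1+x_j}2\Big).$$

Suppose that the number $w$ of positive entries of $\boldsymbol x$ belongs to $\{m+1,m+3,\dots,m+2k-1\}$. Then $q_i=\pi(w-1)=1$ if $x_i=1$, and $q_i=\pi(w)=-1$ otherwise. These vectors are exact states of one parity. By Pascal's rule, there are $\sigma(n-1,2k)$ of them.

If $\varphi$ is a polynomial of degree at most $2k$ with $\varphi(w+1)-\varphi(w)=2\pi(w)$, then the $q_i$ agree on the cube with the partial derivatives of the multilinear form of $\varphi(w(\boldsymbol x))$. The states above are its strict local maxima.

Finally, by Chebyshev's inequality, a binomial variable with parameters $(r,1/2)$ lies within distance less than $\sqrt r$ of $r/2$ with probability at least $3/4$. That range contains at most $3\sqrt r$ integers. Hence $\sigma(r,2k)\ge\sigma(r,P)\ge2^rP/(4\sqrt r)$. Dividing by $2^{r+1}$ proves the last claim. □

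**Proof of Theorem 1** Put $\gamma=\beta^2(1+6P\sqrt r\,e^{\beta r})$. We use induction on $N$, the case $N=0$ being trivial. Suppose that $Z:=\mathbb E_Ue^{\beta\Phi}>e^{\gamma N}$, and define the law

$$\nu(\boldsymbol x)=2^{-N}e^{\beta\Phi(\boldsymbol x)}/Z.$$

Fix $\boldsymbol x_{\mathcal W}=\boldsymbol w$ on a nonempty set $\mathcal W$. The terms of $\Phi$ indexed by $\mathcal W$ contribute at most $|\mathcal W|$. The other terms come from a model on $\mathcal V\setminus\mathcal W$ that satisfies the same assumptions. By induction,

$$\nu(\boldsymbol x_{\mathcal W}=\boldsymbol w)\le2^{-|\mathcal W|}e^{\beta|\mathcal W|}\,\frac{e^{\gamma(N-|\mathcal W|)}}Z\le2^{-|\mathcal W|}e^{\beta|\mathcal W|}.$$

The sensitivity $s_{f_j}$ depends only on $\boldsymbol x_{\mathcal N_j}$. Taking $\mathcal W=\mathcal N_j$ and using Lemma 1(a), we obtain

$$\mathbb E_\nu s_{f_j}\le6P\sqrt r\,e^{\beta r}.\tag{10}$$

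This also holds trivially if $\mathcal N_j$ is empty.

By A.1, flipping $x_i$ reverses the sign of $x_if_i(\boldsymbol x)$. Together with $|e^a-e^b|\le|a-b|(e^a+e^b)/2$, this gives

$$\mathbb E_\nu[x_if_i]\le\frac12\sum_{\boldsymbol x}|\nu(\boldsymbol x)-\nu(\boldsymbol x^{\oplus i})|\le\frac\beta2\,\mathbb E_\nu|\Phi(\boldsymbol x)-\Phi(\boldsymbol x^{\oplus i})|.$$

A flip of $x_i$ changes only the $i$th term of $\Phi$ and the terms $j$ for which $f_j$ changes. Each of these changes by $2$ in absolute value. Summing over $i$ and applying (10), we get

$$\mathbb E_\nu\Phi\le\beta\Big(N+\sum_j\mathbb E_\nu s_{f_j}\Big)\le\gamma N/\beta.$$

Therefore $\ln Z=\beta\,\mathbb E_\nu\Phi-D(\nu)\le\gamma N$, a contradiction. □

**Proof of Theorem 2** Apply (1) with $g=\beta\Phi$ and $\beta=b/r$, where $b>0$. Theorem 1 and the bound $1\le P\sqrt r\,e^b$ give

$$\rho(\alpha,r,P)\ge\frac\alpha r\left(b-\frac{7b^2e^b}\Lambda\right).\tag{11}$$

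First take $b=\frac1{14}\ln(1+\Lambda)$. Since $\ln(1+\Lambda)\le\Lambda/\sqrt{1+\Lambda}$, we have $7be^b\le\Lambda/2$. The lower bound in (4) follows.

For $\Lambda\ge e$, take $b=\ln\Lambda-2\ln\ln\Lambda$. Then $0<b\le\ln\Lambda$ and $b^2e^b\le\Lambda$, so (11) gives (5).

For the upper bound, use Lemma 2 on $r+1$ nodes. Let $\mathcal S_0$ be the set of exact states constructed there, and let $p=U(\mathcal S_0)\ge P/(8\sqrt r)$. The law

$$\mu=(1-\alpha)U+\alpha\,U(\,\cdot\mid\mathcal S_0)$$

has fit $\alpha$. Its density with respect to $U$ is $h=1-\alpha+\alpha\mathbf 1_{\mathcal S_0}/p$. Jensen's inequality gives $\mathbb E_U\ln h\le0$, so

$$D(\mu)=\mathbb E_\mu\ln h\le\alpha\ln(1-\alpha+\alpha/p)\le\alpha\ln(1+8\Lambda).$$

The asymptotic formula follows because $r\ge\Lambda^2$. □

**Proof of Theorem 3** Disjoint copies of the model in Lemma 2 give (7).

For (6), put $\ell=L-\ln L-6$. We may assume $\ell>0$, so that $L>6$ and $\ell+1\le L$. Keep $r$, $P$ and $\ell$ fixed. For any model, define

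$$c_j=|\{i:j\in\mathcal N_i\}|,\qquad\omega(\mathcal W)=\frac\ell r\sum_{j\in\mathcal W}\Big(2-\frac{c_j}r\Big).$$

We prove that every model of order at most $P$ satisfying A.1, with any degrees, obeys

$$|\mathcal S|\le2^Ne^{-\omega(\mathcal V)}.\tag{12}$$

This suffices, because $\sum_jc_j\le rN$ implies $\omega(\mathcal V)\ge\ell N/r$.

Take a counterexample to (12) with $N$ minimal, and let $\mu$ be uniform on $\mathcal S$. Then

$$D(\mu)<\omega(\mathcal V)\le2LN/r.\tag{13}$$

Fixing $\boldsymbol x_{\mathcal W}=\boldsymbol w$ on a nonempty set leaves a smaller model in which no $c_j$ has increased. By minimality, at most $2^{N-|\mathcal W|}e^{-\omega(\mathcal V\setminus\mathcal W)}$ equilibria extend $\boldsymbol w$. Thus, for every $\mathcal W$,

$$\mu(\boldsymbol x_{\mathcal W}=\boldsymbol w)\le2^{-|\mathcal W|}e^{\omega(\mathcal W)}.\tag{14}$$

Summing over $\boldsymbol w$ shows that $\omega(\mathcal W)\ge0$. Moreover,

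$$\sum_i\omega(\mathcal N_i)=\ell\sum_j\frac{c_j}r\Big(2-\frac{c_j}r\Big)\le\ell N.$$

By Markov's inequality, the set $\mathcal J=\{i:\omega(\mathcal N_i)\le\ell+1\}$ has at least $N/(\ell+1)\ge N/L$ elements.

Let $m=\lfloor r/(8L^2)\rfloor$. Since $r\ge e^{2L}$ and $L>6$, we have $m\ge2$ and $m\ge r/(16L^2)$. Choose a set $\mathcal R$ by including each node independently with probability $2/m$. Form $\boldsymbol x'$ by replacing the entries of $\boldsymbol x$ on $\mathcal R$ with fresh uniform signs. Each entry is then flipped independently with probability $1/m$. For $\boldsymbol x\sim\mu$ and $i\in\mathcal J$, Lemma 1(b) and (14) give

$$\Pr(f_i(\boldsymbol x')\ne f_i(\boldsymbol x))\le e^{\ell+1}\,\frac{6P}{\sqrt m}\le24e^{-5}<\frac14.$$

By A.1, this event is independent of whether $i\in\mathcal R$. Since $x_i=f_i(\boldsymbol x)$ under $\mu$, the sum

$$Y=\sum_{i\in\mathcal R\cap\mathcal J}x_if_i(\boldsymbol x')$$

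has expectation at least $|\mathcal J|/m$.

Now fix $\mathcal R$ and the fresh signs. The values $f_i(\boldsymbol x')$ then depend only on entries of $\boldsymbol x$ outside $\mathcal R$. Under $U$, the variable $Y$ is therefore a sum of $|\mathcal R\cap\mathcal J|$ independent uniform signs, and

$$\ln\mathbb E_Ue^{Y/2}\le|\mathcal R\cap\mathcal J|/8.$$

Apply (1) with $g=Y/2$, and average over $\mathcal R$ and the fresh signs. This yields

$$D(\mu)\ge\frac{|\mathcal J|}{2m}-\frac{|\mathcal J|}{4m}\ge\frac N{4mL}\ge\frac{2LN}r,$$

which contradicts (13). □

**Proof of Theorem 4** Attainment follows from Lemma 2 with $2k=P+1$. The upper bound is trivial for $P=N-1$, so let $t=N-P-2\ge0$. Define

$$\mathcal F=\begin{cases}\{\mathcal A\subseteq\mathcal V:|\mathcal A|\le t/2\},&t\text{ even},\\ \{\mathcal A\subseteq\mathcal V:|\mathcal A\setminus\{N\}|\le(t-1)/2\},&t\text{ odd}.\end{cases}$$

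Every member has fewer than $N/2$ elements, and any two have a symmetric difference of size at most $t$. By Pascal's rule, $|\mathcal F|$ is the sum of the $t+1$ smallest coefficients $\binom{N-1}j$. Hence

$$|\mathcal F|=2^{N-1}-\sigma(N-1,P+1).$$

Let $\mathcal L=\operatorname{span}\{\chi_{\mathcal A}:\mathcal A\in\mathcal F\}$ and $\langle u,v\rangle=\mathbb E_U[uv]$. For $u,v\in\mathcal L$ and any polynomial $p$ of degree at most $P+1$, the multilinear form of $uvp$ has degree at most $N-1$. Therefore

$$\langle v,p\chi u\rangle=0.\tag{15}$$

Fix a parity $\eta\in\{-1,1\}$. For $u\in\mathcal L$, the function $g=(1+\eta\chi)u$ is supported on $\{\chi=\eta\}$. By (15), $\langle u,g\rangle=\langle u,u\rangle$, so these functions form a space of dimension $|\mathcal F|$.

Suppose that such a $g$ is supported on exact states. Then $x_iq_ig=g$ for every $i$. The function $u_i(\boldsymbol x)=u(\boldsymbol x^{\oplus i})$ belongs to $\mathcal L$, and two applications of (15) give

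$$\langle u_i,u\rangle=\langle u_i,g\rangle=\langle u_i,x_iq_ig\rangle=\langle u_i,x_iq_iu\rangle=0.$$

The last equality holds because $u_iuq_i$ is unchanged when $x_i$ is flipped. Writing $u=\sum_{\mathcal A\in\mathcal F}\hat u_{\mathcal A}\chi_{\mathcal A}$ and summing over $i$, we find

$$\sum_{\mathcal A\in\mathcal F}(N-2|\mathcal A|)\,\hat u_{\mathcal A}^2=0.$$

All the weights are positive, so $u=0$.

The functions supported on exact states of parity $\eta$ thus meet a space of dimension $|\mathcal F|$ only in zero. Both spaces lie in the $2^{N-1}$-dimensional space of functions supported on $\{\chi=\eta\}$. The number of these states is therefore at most $2^{N-1}-|\mathcal F|=\sigma(N-1,P+1)$. □

## Abbreviations

AGVM: Autoregressive graph Volterra model

RIP: Restricted isometry property

## References

1. Q. Yang, M. Coutino, G. Leus, G.B. Giannakis, Autoregressive graph Volterra models and applications. EURASIP J. Adv. Signal Process. (2023). doi:10.1186/s13634-022-00960-6
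2. M. Coutino, G.V. Karanikolas, G. Leus, G.B. Giannakis, Self-driven graph Volterra models for higher-order link prediction, in *Proc. IEEE ICASSP*, pp. 3887–3891 (2020)
3. V. Kekatos, G.B. Giannakis, Sparse Volterra and polynomial regression models: recoverability and estimation. IEEE Trans. Signal Process. **59**(12), 5907–5920 (2011)
4. P. Gopalan, C. Huang, H. Simitci, S. Yekhanin, On the locality of codeword symbols. IEEE Trans. Inf. Theory **58**(11), 6925–6934 (2012)
5. I. Tamo, A. Barg, A family of optimal locally recoverable codes. IEEE Trans. Inf. Theory **60**(8), 4661–4676 (2014)
6. D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan, A tail bound for read-k families of functions. Random Struct. Algorithms **47**(1), 99–108 (2015)
7. P. Erdős, On a lemma of Littlewood and Offord. Bull. Am. Math. Soc. **51**, 898–902 (1945)
8. A. Grebennikov, Optimal bound for the polynomial Littlewood–Offord problem. arXiv:2610.08708 (2026)
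9. H. Spink, Local maxima of quadratic Boolean functions. Comb. Probab. Comput. **25** (2016)
10. M.B. Hastings, Local maxima and improved exact algorithm for MAX-2-SAT. Chic. J. Theor. Comput. Sci. (2018)
11. C. Gotsman, N. Linial, Spectral properties of threshold functions. Combinatorica **14**(1), 35–50 (1994)
12. D.M. Kane, The correct exponent for the Gotsman–Linial conjecture. Comput. Complex. **23**, 151–175 (2014)
13. OpenAI, Average sensitivity of polynomial threshold functions. Preprint (2026). Cited from memory
14. Y. Peres, Noise stability of weighted majority. arXiv:math/0412377 (2004)
15. S. Chatterjee, Stein's method for concentration inequalities. Probab. Theory Relat. Fields **138**, 305–321 (2007)
16. M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman, Rectangles are nonnegative juntas. SIAM J. Comput. **45**(5), 1835–1869 (2016)
17. C.R. Rao, Factorial experiments derivable from combinatorial arrangements of arrays. Suppl. J. R. Stat. Soc. **9**(1), 128–139 (1947)
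18. D.J. Kleitman, On a combinatorial conjecture of Erdős. J. Comb. Theory **1**, 209–214 (1966)
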